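# The Sample Complexity of Pure Differentially Private Variable Selection with a Fixed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact support recovery in $s$-sparse linear regression with a fixed bounded design under pure differential privacy (DP). The best known guarantees in this model need $s\log p/(\varepsilon\beta_{\min}^2)$ samples to pay for privacy. We show that

$$n\gtrsim \frac{\log p}{\beta_{\min}^2}+\frac{\sqrt s\,\log p}{\varepsilon\beta_{\min}}+\frac{s\log(2s)\log p}{\varepsilon}$$

samples suffice for every design satisfying the sparse Riesz condition of order $2s$. We also prove lower bounds matching all three terms over a broad parameter range. The estimator takes exponential time, so we give a second one that solves at most $2s$ mixed integer programs (MIPs). It is private on every dataset, and it improves both recovery theorems of Prastakos, Behdin and Mazumder under their own assumptions.

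## 1 Introduction

A list of selected variables can reveal information about the people whose records produced it. We ask how much data is needed to release the correct list privately. The model is

$$y=X\beta^*+\xi,\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is deterministic and $\beta^*$ has support $S^*$ of known size $s$. Each row $(x_i,y_i)$ must be protected. We write $\beta_{\min}=\min_{j\in S^*}|\beta^*_j|$.

Prastakos, Behdin and Mazumder [1] proposed two MIP-based selectors. Their *top-$R$* method is always private. Their *mistakes* method has a smaller privacy cost, but its privacy proof assumes a gap in the objective. They ask whether that assumption can be weakened, and whether their recovery conditions are tight. Our contributions are as follows.

1. The **residual-test** method is pure DP and attains the sample size in the abstract (Theorem 3, the main result). The design need not be random or incoherent.
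2. For $s\le p^{0.99}$, each of the three terms is necessary (Theorem 4). The third is proved necessary when $n\gtrsim s\log^2(2s)\log p$ and $s,p$ are powers of two.
3. The **syndrome** method uses at most $2s$ MIPs and needs no gap assumption. Up to a universal constant, it succeeds whenever either recovery theorem of [1] applies (Corollary 1). It has a faster rate on well-conditioned designs (Theorem 5).

The table lists sufficient values of $n/\log p$ under the Riesz condition of order $2s$, with the model constants held fixed.

| Method | Statistical term | Privacy term | Computation |
|---|---|---|---|
| Top-$R$ [1] | $1/\beta_{\min}^2$ | $s^2/(\varepsilon\beta_{\min}^2)$ | $R$ MIPs |
| Mistakes [1] (conditional privacy) | $s/\beta_{\min}^2$ | $s/(\varepsilon\beta_{\min}^2)$ | $s+1$ MIPs |
| Exponential mechanism [2] | $1/\beta_{\min}^2$ | $s/(\varepsilon\beta_{\min}^2)$ | exhaustive |
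| **Syndrome** | $1/\beta_{\min}^2$ | $s/(\varepsilon\beta_{\min})+s^2/\varepsilon$ | $2s$ MIPs |
| **Residual-test** | $1/\beta_{\min}^2$ | $\sqrt s/(\varepsilon\beta_{\min})+s\log(2s)/\varepsilon$ | exhaustive |

For coefficients of size $s^{-1/2}$, as in the experiments of [1], the best privacy term falls from $s^2/\varepsilon$ to $s\log(2s)/\varepsilon$.

### 1.1 Related Work

**DP variable selection.** Early selectors appear in [4, 5, 6]. Roy, Wang and Tewari [2] analyzed the exponential mechanism in model (1), and theirs is the best earlier pure DP guarantee we know of in this setting. Gu and Cai [3] study i.i.d. random designs. They give an efficient $(\varepsilon,\delta)$-DP Lasso selector for $\delta>0$ under Lasso regularity conditions. They also prove minimax lower bounds, and attain them in exponential time for independent Gaussian designs. Our upper bounds hold for each deterministic Riesz design.

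**Scores for the exponential mechanism.** Robust estimators can be turned into private ones [7, 8], and our first score resembles regression depth [9]. The usual analysis combines robustness with a union bound over all supports. That analysis loses here: two Riesz instances with nearly disjoint supports can be only $2n/s$ rows apart (Appendix A.5), so it requires $n\varepsilon\gtrsim s^2\log p$. We show instead that few supports can be this close.

Haviv and Regev [10] proved a counting result of this kind for Fourier-sparse Boolean functions, using Maurey's sampling method. Our proof uses that method, the dual Sudakov argument [13], and Gaussian smoothing as in [14]. Subspace indicators were used for non-private lower bounds in [12].

**Releasing sketches.** Chen, Sridharan and Steurer [15] obtain pure DP for other problems by releasing a linear sketch and decoding it. Our second method uses an algebraic sketch of the kind found in set reconciliation [16]. It releases one symbol at a time, with a stability certificate in the spirit of [17, 5, 3].

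**Notation.** Throughout, $p\ge3$ and $1\le s<p$. A *support* is an $s$-subset of $[p]$. The space $\mathbb R^T$ consists of the vectors vanishing outside $T$, and $P_T$ projects onto the column span of $X_T$. The norm $\|\cdot\|$ is Euclidean. Coordinatewise, $\operatorname{clip}_c$ is the projection onto $[-c,c]$, and $\operatorname{soft}_c(z)=z-\operatorname{clip}_c(z)$.

## 2 Method

**Background on Differential Privacy.** Two datasets are neighbors if they differ in one row. A mechanism is $\varepsilon$-DP if the probability of each output event changes by a factor of at most $e^\varepsilon$ between neighbors. Privacy parameters add under adaptive composition, and changing $k$ rows costs a factor of at most $e^{k\varepsilon}$ [19]. If a score $Q(S,\mathcal D)$ has sensitivity one, sampling $S$ with probability proportional to $e^{-\varepsilon Q(S,\mathcal D)/2}$ is $\varepsilon$-DP [18].

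Both methods first clip the covariates so that $\|x_i\|_\infty\le1$. A general bound $b_x$ reduces to this case by rescaling. All tuning parameters are public. Proofs are in the appendix.

### 2.1 Selection Procedure

#### 2.1.1 Residual-Test Method

The residuals $r_i(\beta)=y_i-x_i^\top\beta$ of a correct fit should be small. They should also be nearly uncorrelated with bounded functions of the covariates. Our score measures how badly these two properties fail.

Fix $\lambda,\alpha,\theta,M>0$ with $\theta\sqrt s\le2M$. For $|T|\le2s$ and $v\in\mathbb R^T$, define the test function

$$h_{T,v}(x)=\mathbb E\operatorname{clip}_1\!\big(x^\top(v+G_T)\big),\qquad G_T\sim N\Big(0,\frac{I_T}{8s\log p}\Big).$$

Let $\Theta_S=\{\beta\in\mathbb R^S:\min_{j\in S}|\beta_j|\ge\theta,\ \|\beta\|\le2M\}$. For $\beta\in\Theta_S$, put $I(\beta)=\{i:|r_i(\beta)|>\lambda\}$ and

$$\Psi(\beta)=\sup_{\substack{T\supsetneq S,\ |T|\le2s\\ v\in\mathbb R^T}}\Big\{\sum_{i=1}^n\operatorname{clip}_\lambda(r_i(\beta))\,h_{T,v}(x_i)-\alpha\big(\|v\|+s^{-1/2}\big)\sqrt{|T\setminus S|+s\|v\|^2}\Big\}.$$

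The method outputs $S$ with probability proportional to $e^{-\varepsilon Q(S,\mathcal D)/2}$, where

$$Q(S,\mathcal D)=\inf_{\beta\in\Theta_S}\max\Big\{|I(\beta)|,\ \frac{\Psi(\beta)}{2\lambda}\Big\}.$$

**Theorem 1 (Privacy for the residual-test method).** *The residual-test method is $\varepsilon$-DP.*

#### 2.1.2 Syndrome Method

Take a prime $q$ with $p<q\le2p$, and let $\pi_k(S)=\sum_{j\in S}j^k\bmod q$. Distinct supports that agree on $\pi_1,\dots,\pi_{k-1}$ differ in at least $k$ variables (Lemma A.2). We release $\pi_1,\dots,\pi_s$ in turn. Each release eliminates the nearest competitors, so later rounds need less of the privacy budget.

Let $\mathcal R(\beta)=\sum_i\ell(y_i,x_i^\top\beta)$, where $\ell$ is $\nu$-Lipschitz in its second argument. Fix a radius $\bar r$ and widths $w_k>0$, and set $\varepsilon_k=\varepsilon/(2\sqrt{sk})$.

**Algorithm 1.** For $k=1,\dots,s$:

1. A *candidate* is a pair $(S,\beta)$ with $\beta\in\mathbb R^S$, $\|\beta\|\le\bar r$, and $\pi_l(S)=a_l$ for all $l<k$. If there is none, output $[s]$ and stop.
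2. Find a candidate $(\hat S,\hat\beta)$ minimizing $\mathcal R$. Write $\operatorname{ex}(\beta)=\mathcal R(\beta)-\mathcal R(\hat\beta)$.
3. Two candidates *conflict* if $\pi_k(S)\ne\pi_k(S')$ or $\|\beta-\beta'\|_1\ge w_k$. With $\inf\emptyset=\infty$, let
$$g_k=\frac1{6\nu}\inf_{\text{conflicting pairs}}\frac{\operatorname{ex}(\beta)+\operatorname{ex}(\beta')}{\max\{w_k,\|\beta-\beta'\|_1\}}.$$
4. Release $a_k=\pi_k(\hat S)$ with probability $1/(1+(q-1)e^{-\varepsilon_kg_k})$. Otherwise release one of the other $q-1$ residues uniformly at random.

Output the support whose power sums are $a_1,\dots,a_s$, or $[s]$ if there is none.

**Theorem 2 (Privacy for the syndrome method).** *Algorithm 1 is $\varepsilon$-DP for every $\nu$-Lipschitz loss.*

This covers the Huber, hinge and quantile losses.

## 3 Statistical Theory

In (1), let the $\xi_i$ be independent, centered and $\sigma$-sub-Gaussian.

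**Assumption 1.** $\|x_i\|_\infty\le1$ for all $i$, and $\mathbb P(\|\xi\|_\infty>B)\le p^{-2}$ for a given $B\ge\sigma$.

**Assumption 2.** $\|\beta^*\|\le M$.

**Assumption 3 (Riesz condition of order $m$).** For all $m$-sparse $v$, we have $\kappa_-\|v\|^2\le\|Xv\|^2/n\le\kappa_+\|v\|^2$, where $\kappa_->0$.

In [1] it is assumed that $|y_i|\le b_y$. Hoeffding's lemma then lets us take $\sigma\le b_y$, and Assumption 1 holds with $B=2b_y$. For unbounded noise, $B=\sigma\sqrt{2\log(2np^2)}$ works. The theorems of [1] use Assumption 3 with order $s$, together with the margin of [20],

$$\tau=\min_{S\ne S^*}\frac{\|(I-P_S)X\beta^*\|^2}{n\,|S^*\setminus S|}.$$

With order $2s$, we have $\kappa_-\beta_{\min}^2\le\tau\le\kappa_+\beta_{\min}^2$.

**Theorem 3 (Support recovery for the residual-test method).** *Suppose Assumptions 1–3 hold with order $2s$. There are $C_1,C_2$, depending only on $\kappa_\pm$, with the following property. Set $\lambda=2B$, $\alpha=(7+4\sqrt{\kappa_+})\sigma\sqrt{n\log p}$ and*

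$$\theta=C_1\Big(\sigma\sqrt{\frac{\log p}n}+\frac{B\sqrt s\,\log p}{n\varepsilon}\Big).$$

*If*

$$\beta_{\min}\ge2\theta\qquad\text{and}\qquad n\ge C_2\,s\log p\,\Big(1+\frac{\log(2s+M/B)}\varepsilon\Big),$$

*then the method outputs $S^*$ with probability at least $1-6p^{-2}$.*

**Comparison with previous work:** Fix $B$, $M$ and $\kappa_\pm$. Since $\beta_{\min}^2\le M^2/s$, Theorem 3 gives the sample size in the abstract. The privacy term in its margin condition is $s\log^2p/(n\varepsilon)^2$. This is smaller than the term $s\log p/(n\varepsilon)$ of [2] and [1, Theorem 4] by the factor $n\varepsilon/\log p$. Against [1, Theorem 3] it gains a further factor $s$.

For the lower bound, let the noise have density $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Let $\mathcal P(\beta_0)$ be the set of instances $(X,\beta^*)$ with $\beta_{\min}\ge\beta_0$ and $\|X\beta^*\|_\infty\le2$ that satisfy Assumptions 1–3 with order $2s$, $M=1$, $\kappa_-=1/20$ and $\kappa_+=2$. These instances belong to the model of [1] with $b_y=3$.

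**Theorem 4 (Necessary conditions).** *There are universal $C,c>0$ such that the following holds. Let $p\ge Cs$, $n\ge Cs\log p$ and $0<\beta_0\le1/(4\sqrt s)$. Suppose an $\varepsilon$-DP mechanism outputs $S^*$ with probability at least $0.9$ on every instance in $\mathcal P(\beta_0)$.*

*(i) Then*
$$n\ge c\Big(\frac{\log(p/s)}{\beta_0^2}+\frac{\sqrt s\,\log(p/s)}{\varepsilon\beta_0}\Big).$$

*(ii) If also $s,p$ are powers of two, $n$ is even and $n\ge Cs\log^2(2s)\log p$, then*
$$n\ge c\,\frac{s\log s\,\log(p/s)}\varepsilon.$$

Part (i) adapts standard Fano and packing arguments [21, 22] to bounded data; see [3] for lower bounds with random designs. Part (ii) shows that the extra factor $\log s$ in Theorem 3 cannot be removed.

For the syndrome method we replace Assumption 3 by the local quantity

$$\kappa_*=\inf\Big\{\frac{\|X(\beta-\beta^*)\|^2}{n\|\beta-\beta^*\|^2}:\ \|\beta\|_0\le s,\ \beta\ne\beta^*\Big\}.$$

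With order $2s$, we have $\kappa_*\ge\kappa_-$. We use the Huber loss of the residual $z$, which equals $z^2/2$ for $|z|\le\nu$ and $\nu|z|-\nu^2/2$ otherwise.

**Theorem 5 (Support recovery for the syndrome method).** *Suppose Assumptions 1 and 2 hold, and let $0<\kappa\le\kappa_*$. Set $\nu=4B+\sigma\sqrt\varepsilon$, $\bar r=M+\nu$ and $w_k=1536\,\nu s\log p/(n\kappa\varepsilon_k)$. There is a universal $C$ such that, if*

$$n\ge\frac{Cs^2\log p}{\kappa\varepsilon}\qquad\text{and}\qquad\tau\ge C\Big(\frac{\sigma^2\log p}n+\frac{B^2s^2\log^2p}{\kappa n^2\varepsilon^2}\Big),$$

*then Algorithm 1 outputs $S^*$ with probability at least $1-4p^{-2}$.*

**Corollary 1.** *Suppose $|y_i|\le b_y$ and Assumptions 1–3 hold with order $s$. Let $\chi=\kappa_+/\kappa_-$ and $\Delta=2b_y^2+2\chi^2M^2s$. Tune Algorithm 1 with $\kappa=Cs^2\log p/(n\varepsilon)$. For a universal $C'$, it outputs $S^*$ with probability at least $1-4p^{-2}$ whenever*

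$$\tau\ge C'\max\Big\{\sigma^2,\frac\Delta\varepsilon\Big\}\frac{\log p}n.$$

**Comparison with previous work:** Our $\Delta$ is at most the sensitivity bound used in [1]. Their Theorem 3 has an extra factor $s$ on $\Delta/\varepsilon$. Their Theorem 4 has an extra factor $s$ on $\sigma^2$, and its mechanism is only conditionally private. Corollary 1 removes all three drawbacks.

**Remark 1.** The faster rates need more than order $s$. Take $s=1$ and $\beta^*=e_j$. Let the first $k\le n/2$ rows of $X$ equal $e_j$, and let all other entries equal one. Order $s$ holds with $\kappa_-=1/2$, and $\tau=k/n$. These $p$ instances share the law of $y$, and each is $k$ rows from the all-ones design. By group privacy, success probability $0.9$ forces $\tau\ge\log(0.9p)/(n\varepsilon)$.

## 4 Optimization Algorithms

Candidates in round $k$ are described by $z\in\{0,1\}^p$, $\beta\in\mathbb R^p$ and integers $n_l$ satisfying

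$$\sum_jz_j=s,\quad|\beta_j|\le\bar rz_j,\quad\|\beta\|\le\bar r,\quad\sum_j(j^l\bmod q)z_j=a_l+qn_l\quad(l<k).\tag{2}$$

Step 2 minimizes $\mathcal R$ subject to (2). The value of $g_k$ is never needed, because a single comparison implements step 4. Draw a logistic threshold $\vartheta$ with $\mathbb P(\vartheta\le g)=1/(1+(q-1)e^{-\varepsilon_kg})$, and release $\pi_k(\hat S)$ exactly when

$$\min_{\text{conflicting pairs}}\Big\{\mathcal R(\beta)+\mathcal R(\beta')-6\nu\vartheta\max\{w_k,\|\beta-\beta'\|_1\}\Big\}\ge2\mathcal R(\hat\beta).\tag{3}$$

**Proposition 1.** *For a convex loss, Algorithm 1 can be run on any dataset by solving at most $2s$ convex MIPs of polynomial size exactly, with polynomially many further operations.*

## 5 Conclusion

We determined the order of the sample size needed for pure DP variable selection on bounded Riesz designs, in the range covered by Theorem 4. We also gave an unconditionally private MIP method that improves both guarantees of [1].

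Several questions remain. We do not know whether the rate of Theorem 3 can be attained with few MIPs, or whether Corollary 1 is tight for growing $s$ when only order $s$ is assumed. For unbounded noise, our privacy term loses a logarithmic factor through $B$. We have not evaluated either method numerically, and the modular constraints in (2) may be hard for current solvers.

## References

1. P. Prastakos, K. Behdin, R. Mazumder. Differentially private high-dimensional variable selection via integer programming. arXiv:2510.22062, 2025.
2. S. Roy, Z. Wang, A. Tewari. On the computational complexity of private high-dimensional model selection. arXiv:2310.07852.
3. J. Gu, T. T. Cai. Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.
4. D. Kifer, A. Smith, A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. COLT, 2012.
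5. A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
6. J. Lei, A.-S. Charest, A. Slavković, A. Smith, S. Fienberg. Differentially private model selection with penalized and constrained likelihood. JRSS A, 2018.
7. H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
8. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
9. P. Rousseeuw, M. Hubert. Regression depth. JASA, 1999.
10. I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. arXiv:1504.01649.
11. I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
12. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. FOCS, 2019.
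13. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*, Section 3.3. Springer, 1991.
14. O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
15. H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
16. Y. Minsky, A. Trachtenberg, R. Zippel. Set reconciliation with nearly optimal communication complexity. IEEE Trans. Inf. Theory, 2003.
17. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
18. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
19. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
20. Y. Guo, Z. Zhu, J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478.
21. J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
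22. M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

## A Proofs of Main Results

### A.1 Preliminaries

A centered $\omega$-sub-Gaussian variable $Z$ satisfies $\mathbb P(|Z|>z)\le2e^{-z^2/(2\omega^2)}$, $\mathbb EZ^2\le\omega^2$ and $\mathbb Ee^{Z^2/(4\omega^2)}\le\sqrt2$ [22, Chapter 2]. Integrating the tail bound gives

$$\mathbb EZ^4\le16\omega^4,\qquad\mathbb E\operatorname{soft}_c(Z)^2\le4\omega^2e^{-c^2/(2\omega^2)}.\tag{A.1}$$

**Lemma A.1 (Maurey sampling).** *Let $\|v\|_1\le\omega\sqrt m$. There is an average $W$ of $m$ i.i.d. vectors in $\omega\sqrt m\,\{0,\pm e_1,\dots,\pm e_p\}$ such that each $x_i^\top(W-v)$ is centered and $\omega$-sub-Gaussian.*

*Proof.* The vector $v$ is a convex combination of these $2p+1$ points. Sample with the corresponding weights and apply Hoeffding's lemma, using $\|x_i\|_\infty\le1$. ∎

**Lemma A.2.** *If $S\ne S'$ are supports and $\pi_l(S)=\pi_l(S')$ for all $l<k$, then $|S\setminus S'|\ge k$.*

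*Proof.* Suppose $t=|S\setminus S'|<k$. The disjoint $t$-sets $S\setminus S'$ and $S'\setminus S$ have the same first $t$ power sums in $\mathbb F_q$. Since $t<q$, Newton's identities show that they are the root sets of the same polynomial, a contradiction. ∎

### A.2 Proof of Theorem 1

Replacing a row changes $|I(\beta)|$ by at most one. It changes each sum in $\Psi(\beta)$ by at most $2\lambda$, since $|h_{T,v}|\le1$. The penalties and index sets do not depend on the data. Hence $Q$ has sensitivity one. ∎

### A.3 Proof of Theorem 2

Since $\sum_k\varepsilon_k\le\varepsilon$, it suffices to show that round $k$ is $\varepsilon_k$-DP for fixed $a_1,\dots,a_{k-1}$. The candidates and conflicts then do not depend on the data. If there is no conflict, the release is constant, so assume there is one.

Let $\mathcal D,\tilde{\mathcal D}$ be neighbors, and mark quantities computed from $\tilde{\mathcal D}$ with a tilde. The function $\tilde{\mathcal R}-\mathcal R$ is $2\nu$-Lipschitz in $\ell_1$.

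*The certificate has sensitivity one.* By symmetry it is enough to show $\tilde g_k\ge g_k-1$ when $g_k>1$. Put $m=6\nu g_k$. A candidate at distance at least $w_k$ from $\hat\beta$ conflicts with $(\hat S,\hat\beta)$. Thus every candidate satisfies $\|\beta-\hat\beta\|_1\le w_k+\operatorname{ex}(\beta)/m$, and

$$\widetilde{\operatorname{ex}}(\beta)\ge\tilde{\mathcal R}(\beta)-\tilde{\mathcal R}(\hat\beta)\ge(1-2\nu/m)\operatorname{ex}(\beta)-2\nu w_k.$$

Add this bound over a conflicting pair and divide by $\max\{w_k,\|\beta-\beta'\|_1\}$. The result is $6\nu\tilde g_k\ge m-6\nu$, as required.

*The release is private.* Suppose the two minimizers have the same value of $\pi_k$. The logarithm of each release probability is $\varepsilon_k$-Lipschitz in $g_k$, which proves the claim.

Otherwise the two minimizers conflict. The excess loss of either one on the other dataset is at most $2\nu$ times their $\ell_1$ distance, so $g_k,\tilde g_k\le1/3$. All release probabilities then lie in $[e^{-\varepsilon_k/3}/q,\ e^{\varepsilon_k/3}/q]$. ∎

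### A.4 Proof of Theorem 3

We first show that $S^*$ has score zero. We then count the supports with score below a given level. Let $\beta^o$ be the least squares fit on $S^*$, with residual $r^o=(I-P_{S^*})\xi$. Write $\Lambda=\log(2s+M/B)$.

**Lemma A.3.** *For large enough $C_1,C_2$, we have $Q(S^*,\mathcal D)=0$ with probability at least $1-5p^{-2}$.*

*Proof.* The coordinates of $\beta^o-\beta^*$, $P_{S^*}\xi$ and $X^\top r^o$ are sub-Gaussian with parameters $\sigma/\sqrt{n\kappa_-}$, $\sigma\sqrt{s/(n\kappa_-)}$ and $\sigma\sqrt n$, respectively. By Assumption 1 and union bounds, each of the following fails with probability at most $p^{-2}$:

$$\|\xi\|_\infty\le B,\quad\|\beta^o-\beta^*\|_\infty\le\theta,\quad\|P_{S^*}\xi\|_\infty\le B,\quad\|X^\top r^o\|_\infty\le3\sigma\sqrt{n\log p}.$$

For the third event, the failure probability is at most $2ne^{-\kappa_-n/(2s)}$, and $n/s\ge C_2\log p$. On these events, $\beta^o\in\Theta_{S^*}$ and $I(\beta^o)=\emptyset$.

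For $w\in\mathbb R^p$, let $\phi_w=\operatorname{soft}_1(Xw)$ and $Z_w=\langle r^o,\phi_w\rangle/\|\phi_w\|$, with $0/0=0$. Each $Z_w$ is $\sigma$-sub-Gaussian. There are at most $p^t$ sets $T\supsetneq S^*$ with $|T\setminus S^*|=t$. By Fubini's theorem and Markov's inequality, all of them satisfy

$$\mathbb E_{G_T}\exp\big(Z_{G_T}^2/(4\sigma^2)\big)\le p^{4t},$$

except with probability $\sqrt2\sum_{t\ge1}p^{-3t}\le p^{-2}$.

Fix such a $T$ with $|T|\le2s$, and any $v\in\mathbb R^T$. Expectations below are over $G=G_T$. The Kullback–Leibler divergence of $v+G$ from $G$ is $4s\|v\|^2\log p$. The Donsker–Varadhan inequality therefore gives

$$\mathbb EZ_{v+G}^2\le16\sigma^2(t+s\|v\|^2)\log p.$$

Each $x_i^\top G$ has variance at most $1/(4\log p)$. Since $\operatorname{soft}_1$ is 1-Lipschitz, (A.1) gives

$$\big(\mathbb E\|\phi_{v+G}\|^2\big)^{1/2}\le\|Xv\|+\big(\mathbb E\|\phi_G\|^2\big)^{1/2}\le\sqrt n\big(\sqrt{\kappa_+}\|v\|+s^{-1/2}\big).$$

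Because $X_{S^*}^\top r^o=0$, we also have $|\langle r^o,Xv\rangle|\le3\sigma\sqrt{nt\log p}\,\|v\|$. The sum in $\Psi(\beta^o)$ equals

$$\langle r^o,Xv\rangle-\mathbb E\big[Z_{v+G}\|\phi_{v+G}\|\big].$$

By Cauchy–Schwarz and the choice of $\alpha$, this is at most the penalty. Hence $\Psi(\beta^o)\le0$. ∎

The rest of the argument is deterministic. For real $k>0$, form a list $\mathcal L_k$ as follows. For each $S$ with $Q(S,\mathcal D)<k$, choose one $\beta\in\Theta_S$ with $|I(\beta)|<k$ and $\Psi(\beta)<2k\lambda$. Two list elements with supports $S,S'$ satisfy

$$\|\beta-\beta'\|^2\ge2\theta^2|S\setminus S'|,\qquad\|X(\beta-\beta')\|_\infty\le\|\beta-\beta'\|_1\le\sqrt{2s}\,\|\beta-\beta'\|.\tag{A.2}$$

Let $\eta\le\kappa_-/576$ be a constant, fixed before Lemma A.6. In the next three lemmas we assume

$$18\alpha\le\eta n\theta,\qquad\sqrt s\,\theta\le\lambda.\tag{A.3}$$

The letter $C$ denotes constants depending only on $\kappa_-$. A *ball* always has its center in $\mathcal L_k$.

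**Lemma A.4 (Pairs).** *Let $\beta,\beta'\in\mathcal L_k$, $d=\|\beta-\beta'\|$ and $u=X(\beta-\beta')$. For every $c\ge\sqrt s\,\theta$,*

$$\sum_{i\notin I(\beta)\cup I(\beta')}\min\{u_i^2,c^2\}\le12k\lambda c+\eta nd^2.$$

*In particular, taking $c=2\lambda$,*

$$\sum_{i\notin I(\beta)\cup I(\beta')}u_i^2\le24k\lambda^2+\eta nd^2.\tag{A.4}$$

*Proof.* Assume $\beta\ne\beta'$, so that $S\neq S'$. By (A.2), lowering a larger $c$ to $\sqrt{2s}\,d\ge\sqrt s\,\theta$ leaves the left side unchanged. We may thus assume $c\le\sqrt{2s}\,d$.

Put $T=S\cup S'$ and $v=(\beta-\beta')/c$. Test $\beta'$ with $v$ and $\beta$ with $-v$. By (A.2), each penalty is at most

$$\frac\alpha c\,(1+\sqrt2)\,d\,\sqrt{\frac{d^2}{2\theta^2}+\frac{d^2}{\theta^2}}\le\frac{3\alpha d^2}{c\theta}.$$

Since $h_{T,-v}=-h_{T,v}$, adding the two tests gives

$$\sum_i\big[\operatorname{clip}_\lambda(r_i(\beta'))-\operatorname{clip}_\lambda(r_i(\beta))\big]h_{T,v}(x_i)\le4k\lambda+\frac{6\alpha d^2}{c\theta}.$$

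If $\zeta$ is a centered Gaussian of variance at most one, the map $z\mapsto\mathbb E\operatorname{clip}_1(z+\zeta)$ is odd and nondecreasing. Its slope on $(0,1)$ is at least $\mathbb P(-1\le\zeta\le0)\ge1/3$. So $h_{T,v}(x_i)$ has the sign of $u_i$ and magnitude at least $\min\{|u_i|/c,1\}/3$.

Since $r(\beta')-r(\beta)=u$, every summand is nonnegative. For $i\notin I(\beta)\cup I(\beta')$, the bracket equals $u_i$, and $|u_i|\le2\lambda$. Multiply by $3c$ and use (A.3). ∎

**Lemma A.5 (Coarse cover).** *There is $C_0=C_0(\kappa_-)$, independent of $\eta$, such that $\mathcal L_k$ is covered by at most $p^{C_0\Lambda sk/n}$ balls of radius $\rho^*=C_0\lambda\sqrt{k/n}$. One ball suffices if $k\le\kappa_-n/(8s)$.*

*Proof.* Suppose $k\le\kappa_-n/(8s)$. The rows in $I(\beta)\cup I(\beta')$ contribute at most $4ksd^2\le\kappa_-nd^2/2$ to $\|u\|^2$. Since $\|u\|^2\ge\kappa_-nd^2$, inequality (A.4) gives $d^2\le Ck\lambda^2/n$ for every pair.

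Now suppose $k>\kappa_-n/(8s)$. We describe each $\beta\in\mathcal L_k$ by a short message to a decoder that knows the data and the list. Put

$$L=\log(2s),\qquad\gamma_j=2^{J-j}\lambda,\qquad\omega_j=\frac{\gamma_j}{2\sqrt L}\qquad(0\le j\le J).$$

Here $J\ge1$ is the least integer making $\omega_0\ge M\sqrt s$, so $J+L\le C\Lambda$. The decoder starts from a fixed $\beta^{(0)}\in\mathcal L_k$ and builds $\beta^{(1)},\dots,\beta^{(J)}\in\mathcal L_k$. Write $E_j=\|\beta-\beta^{(j)}\|^2$.

*One step.* Apply Lemma A.1 to $v=\beta-\beta^{(j-1)}$, with $\omega=\omega_j$ and $m_j=1+\lfloor2sE_{j-1}/\omega_j^2\rfloor$. Send the labels of the $m_j$ sampled points, followed by a separator. The decoder learns $XW=u+\zeta$, where $u=Xv$ and each $\zeta_i$ is $\omega_j$-sub-Gaussian. It sets

$$\hat u_i=\begin{cases}u_i+\zeta_i&\text{if }i\in I(\beta^{(j-1)})\text{ or }|u_i+\zeta_i|>2\gamma_j,\\0&\text{otherwise.}\end{cases}$$

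Write $r_i=r_i(\beta)$. We bound $(\hat u_i-u_i)^2$ in three cases.

- If $i\in I(\beta^{(j-1)})$, it equals $\zeta_i^2$.
- If $i\notin I(\beta)\cup I(\beta^{(j-1)})$, it is at most $u_i^2+\zeta_i^2\mathbf 1\{|\zeta_i|>\gamma_j\}$. Indeed, a retained entry with $|\zeta_i|\le\gamma_j$ has $|u_i|\ge|\zeta_i|$.
- If $i\in I(\beta)\setminus I(\beta^{(j-1)})$, it is at most $4\zeta_i^2+4r_i^2\mathbf 1\{|r_i|\le5\gamma_j\}$. Indeed, a discarded entry has $|u_i|\le2|\zeta_i|$ or $|u_i|\le4\gamma_j$, and here $|r_i|-\lambda\le|u_i|\le2|r_i|$.

Cauchy–Schwarz and (A.1) give $\mathbb E\zeta_i^2\mathbf 1\{|\zeta_i|>\gamma_j\}\le3\omega_j^2/s$. Let $V_j=\sum_{i\in I(\beta)}r_i^2\mathbf 1\{|r_i|\le5\gamma_j\}$. By (A.4) and $n/s\le Ck$, some realization of $W$ satisfies

$$\|\hat u-u\|^2\le\eta nE_{j-1}+C(k\omega_j^2+k\lambda^2+V_j).$$

Send that realization. The decoder chooses $\beta^{(j)}\in\mathcal L_k$ to minimize $\|X(\beta^{(j)}-\beta^{(j-1)})-\hat u\|$, breaking ties by a fixed rule. Since $\beta$ is an admissible choice, $\kappa_-nE_j\le4\|\hat u-u\|^2$.

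*Summing the steps.* With $F_j=E_j/\omega_j^2$, we obtain

$$F_j\le\tfrac12F_{j-1}+\frac Cn\Big(k+\frac{k\lambda^2+V_j}{\omega_j^2}\Big),\qquad F_0\le\frac{16}s\le\frac{Ck}n.$$

For each fixed $i$, a geometric series gives $\sum_j(r_i/\gamma_j)^2\mathbf 1\{|r_i|\le5\gamma_j\}\le100/3$. Likewise $\sum_j(\lambda/\gamma_j)^2\le4/3$. Hence $\sum_j(k\lambda^2+V_j)/\omega_j^2\le CkL$, and the recursion yields

$$F_J\le\frac{CkL}n,\qquad\sum_{j=0}^JF_j\le\frac{Ck(J+L)}n.$$

The first bound says $E_J\le Ck\lambda^2/n$. By the second, the message has length at most $2J+8s\sum_jF_j\le C\Lambda sk/n$. It uses $2p+2$ symbols and determines $\beta^{(J)}$, which proves the lemma. ∎

Now fix $\eta=\min\{\kappa_-/576,\ 1/(4C_0^2)\}$.

**Lemma A.6 (Fine cover).** *Let $a=k\lambda\sqrt s/(\eta n\theta)$. A ball of radius $\rho^*$ contains at most $p^{Ca}$ elements of $\mathcal L_k$. If $a\le1$, it contains only its center.*

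*Proof.* Let $\rho_j=2^j\theta\sqrt a$. Fix $j\ge1$ with $\rho=\rho_j\le2\rho^*$, and a ball of radius $\rho$ whose center $\beta'$ has support $S'$. We cover its list elements by balls of radius $\rho/2$. Put

$$c=\frac{\eta n\rho^2}{k\lambda}=4^j\sqrt s\,\theta,\qquad\mu=\frac{s\rho^2}{c^2}=4^{-j}a.$$

We have $c\le4\eta C_0^2\lambda\le\lambda$. For a list element $\beta$ in the ball, Lemma A.4 shows that $v=\beta-\beta'$ satisfies

$$\|\operatorname{clip}_c(Xv)\|^2\le12k\lambda c+\eta n\rho^2+2kc^2\le16\eta n\rho^2.\tag{A.5}$$

*Case $\mu\le1/2$.* By (A.2), no entry of $Xv$ is clipped. Then (A.5) gives $\|v\|\le\rho/2$, so one ball suffices.

*Case $\mu>1/2$.* Define the symmetric convex set

$$\mathcal K=\{w:\|\operatorname{soft}_{c/4}(Xw)\|\le\sqrt{\eta n}\,\rho\}.$$

Put $L'=\log(e+c^2/(\eta\rho^2))$ and $\omega^2=c^2/(32L')$. By (A.1) and Markov's inequality, a random vector lies in $\mathcal K$ with probability at least $7/8$ if its inner product with each $x_i$ is centered and $\omega$-sub-Gaussian. We cover the parts of $v$ on and off $S'$ separately.

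For the part on $S'$, take a maximal set of points $z\in\mathbb R^{S'}$ with $\|z\|\le\rho$ whose translates $z+\frac12(\mathcal K\cap\mathbb R^{S'})$ are disjoint. By maximality, the sets $z+\mathcal K$ cover every possible $v_{S'}$. Let $G\sim N(0,\omega^2I_{S'}/(4s))$. Symmetry of $\mathcal K$ and Jensen's inequality give

$$\mathbb P(G\in z+\tfrac12\mathcal K)\ge e^{-2s\rho^2/\omega^2}\,\mathbb P(2G\in\mathcal K)\ge\tfrac78e^{-64\mu L'}.$$

So there are at most $\frac87e^{64\mu L'}$ points.

For the part off $S'$, let $b=4^ja/s$. By (A.2), this part has at most $s\min\{1,b\}$ nonzero entries. Its squared $\ell_1$ norm is therefore at most $s\rho^2\min\{1,b\}$. Lemma A.1 covers all such vectors by $(2p+1)^m$ translates of $\mathcal K$, where $m=\lceil32\mu L'\min\{1,b\}\rceil$.

Since $c^2/\rho^2=s/\mu=16^j/b$, we have both $L'\le C\log p$ and $L'\min\{1,b\}\le Cj$. The two covers thus split the list elements in the ball into at most $p^{Cj\mu}$ cells.

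If $v,\tilde v$ lie in one cell, then $v-\tilde v\in4\mathcal K$. Since $|\operatorname{clip}_c(\cdot)|$ is subadditive, (A.5) gives

$$\|X(v-\tilde v)\|\le\|\operatorname{soft}_c(X(v-\tilde v))\|+\|\operatorname{clip}_c(Xv)\|+\|\operatorname{clip}_c(X\tilde v)\|\le12\sqrt{\eta n}\,\rho.$$

As $\eta\le\kappa_-/576$, each cell has diameter at most $\rho/2$.

*Iteration.* Start from the least $j\ge0$ with $\rho_j\ge\rho^*$, and halve the radius until it equals $\rho_0$. Because $\sum_jj4^{-j}<\infty$, this produces at most $p^{Ca}$ balls. By (A.2), the supports in a ball of radius $\rho_0$ are within $a/2$ swaps of the center's support, so there are at most $p^a$ of them. If $a\le1$, the first case applies at every step and no swap is possible. ∎

**Proof of Theorem 3.** Let

$$k_0=\min\Big\{\frac{\eta n\theta}{\lambda\sqrt s},\ \frac{\kappa_-n}{16s\Lambda}\Big\}.$$

Under (A.3), Lemmas A.5 and A.6 give $|\mathcal L_{k_0}|\le1$ and $|\mathcal L_{jk_0}|\le p^{C_3j}$ for all $j\ge1$, where $C_3=C_3(\kappa_-)$. The hypotheses of the theorem give

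$$\varepsilon k_0\ge\min\Big\{\frac{\eta C_1}2,\frac{\kappa_-C_2}{16}\Big\}\log p,\qquad\sqrt s\,\theta\le C_1B\Big(\frac1{\sqrt{C_2}}+\frac2{C_2}\Big).$$

Choose $C_1$, and then $C_2$, large enough that Lemma A.3 and (A.3) hold and $\varepsilon k_0\ge(4C_3+6)\log p$.

On the event of Lemma A.3, $S^*$ has weight one and every other support has score at least $k_0$. Grouping supports by score, the probability of a wrong output is at most

$$\sum_{j\ge1}|\mathcal L_{(j+1)k_0}|\,e^{-\varepsilon jk_0/2}\le\sum_{j\ge1}p^{-3j}\le p^{-2}.\qquad∎$$

### A.5 Proof of Theorem 4

**Part (i).** Let $\zeta$ be uniform on $\{\pm1\}^p$. For $\|\gamma\|\le1/4$, put $x=\zeta\,\mathbf 1\{|\zeta^\top\gamma|\le1\}$. This vector is symmetric and 1-sub-Gaussian, and $\mathbb P(x=0)\le\|\gamma\|^2$. Since $\mathbb E(\zeta^\top v)^4\le3\|v\|^4$, Cauchy–Schwarz gives

$$\tfrac12\|v\|^2\le\mathbb E(x^\top v)^2\le\|v\|^2.$$

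Draw $n$ such rows independently. On any fixed $2s$ coordinates, the sample covariance is within $1/4$ of its mean in operator norm, except with probability $Ce^{-cn}$ [22, Theorem 6.5]. By a union bound, the required Riesz condition holds with probability at least $0.9$. In both constructions below $\|X\beta^*\|_\infty\le2$, so the mechanism succeeds on the random data with probability at least $0.81$.

*Privacy term.* For each support $S$, take $\beta^*=\gamma=\beta_0\mathbf 1_S$. Let the reference row law be that of $(\zeta,\xi_1)$. Shifting $f$ by $z$ moves it by at most $|z|$ in total variation. The two row laws are therefore within $\|\gamma\|^2+\mathbb E|\zeta^\top\gamma|\le2\sqrt s\beta_0$ of each other.

Couple the rows optimally. With probability at least $3/4$, the datasets differ in at most $8n\sqrt s\beta_0$ rows. By group privacy, the mechanism outputs $S$ on the reference data with probability at least $\frac12e^{-8\varepsilon n\sqrt s\beta_0}$. Summing over the $\binom ps\ge(p/s)^s$ supports gives $n\gtrsim\sqrt s\log(p/s)/(\varepsilon\beta_0)$.

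*Statistical term.* Take $\gamma=\beta_0\mathbf 1_{[s-1]}$ and $\beta^*=\gamma+\beta_0e_j$ for $s\le j\le p$. Let $f_\pm=f(\cdot\mp\beta_0)$. The reference law has the same $x$. It gives $y-x^\top\gamma$ the density $(f_++f_-)/2$ when $x\ne0$, and the density $f$ when $x=0$. The Kullback–Leibler divergence of each row law from the reference is at most its chi-squared divergence, which is at most

$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\beta_0^2\int\big((\sqrt f)'\big)^2=\pi^2\beta_0^2.$$

Fano's inequality gives $0.81\log(p-s+1)\le n\pi^2\beta_0^2+\log2$. Since $p-s+1\ge p/s$, part (i) follows.

**Part (ii).** Haviv and Regev [11, Theorem 1.1] show that $O(m\log^2m\log p)$ random rows of the $p\times p$ Walsh–Hadamard matrix, after normalization, preserve the squared norms of all $m$-sparse vectors within a factor $1\pm\frac14$, with high probability. Stack copies of such a matrix, truncating the last copy. This gives a matrix $H$ of $n/2$ Walsh–Hadamard rows with

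$$\tfrac n4\|v\|^2\le\|Hv\|^2\le\tfrac{3n}4\|v\|^2\qquad\text{for all }3s\text{-sparse }v.$$

Identify $[p]$ with $\mathbb F_2^{\log_2p}$. For a subspace $U$ of size $s$, let $\Pi_U=I-\mathbf 1_U\mathbf 1_U^\top/s$. Let $A$ be the $(n/2)\times p$ matrix with all entries equal to $s^{-1/2}$. Define

$$X^0=\begin{pmatrix}H\\A\end{pmatrix},\qquad X^U=\begin{pmatrix}H\Pi_U\\A\end{pmatrix},\qquad\beta^*=\beta_0\mathbf 1_U.$$

A Walsh–Hadamard row either sums to zero on $U$ or equals one throughout $U$. The projection $\Pi_U$ fixes rows of the first kind. In rows of the second kind it zeroes the entries on $U$, and there are $\|H\mathbf 1_U\|^2/s^2\le n/s$ such rows. So $X^U$ has entries in $[-1,1]$ and differs from $X^0$ in at most $n/s$ rows. Moreover, $X^U\beta^*=(0,\sqrt s\beta_0\mathbf 1)$ does not depend on $U$.

To check the Riesz condition, let $v$ be $2s$-sparse. Put $v^\perp=\Pi_Uv$, which is $3s$-sparse, and $b=\mathbf 1^\top v/\sqrt s$. Since $v=v^\perp$ off $U$, we have $|b-\mathbf 1_U^\top v/\sqrt s|\le\sqrt2\|v^\perp\|$. Hence $\|v\|^2\le2b^2+5\|v^\perp\|^2$. Also $b^2\le2\|v\|^2$. Therefore

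$$\frac{\|v\|^2}{20}\le\frac{\|v^\perp\|^2}4+\frac{b^2}2\le\frac{\|X^Uv\|^2}n\le\frac{3\|v^\perp\|^2}4+\frac{b^2}2\le2\|v\|^2.$$

All these instances lie in $\mathcal P(\beta_0)$ and share the law of $y$. On input $(X^0,y)$, the mechanism must output each $U$ with probability at least $0.9e^{-\varepsilon n/s}$. Counting graphs of linear maps shows that there are at least $2^{\log_2s\,\log_2(p/s)}$ subspaces $U$. Summing the probabilities proves (ii). ∎

### A.6 Proof of Theorem 5 and Corollary 1

**Proof of Theorem 5.** Since $\kappa_*>0$, the matrix $X_{S^*}$ has full column rank. Define $\beta^o$ and $r^o$ as in Appendix A.4, and put

$$K=\frac{n\kappa}{4s},\qquad\bar U=\frac{\nu\sqrt K}2,\qquad U_k=\frac{w_k\sqrt K}2=\frac{384\,\nu\sqrt{sk}\,\log p}{\varepsilon\sqrt K},\qquad z_t=8\sigma\sqrt{t\log p}.$$

We have $\sigma^2\varepsilon\le\nu^2\le32B^2+2\sigma^2\varepsilon$. For large $C$, the hypotheses therefore imply, for all $t,k\le s$,

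$$z_t\le\tfrac18\sqrt{nt\tau},\qquad z_s\le\tfrac14\bar U,\qquad U_k\le\min\{\bar U,\tfrac12\sqrt{nk\tau}\}.\tag{A.6}$$

*Noise.* For an orthogonal projection $\Pi$ of rank at most $t$, a $\frac12$-net gives $\mathbb P(\|\Pi\xi\|>z_t)\le5^tp^{-8t}\le p^{-6t}$. At most $p^{2t}$ supports have $|S\setminus S^*|=t$. So with probability at least $1-2p^{-2}$, we have $\|\xi\|_\infty\le B$, $\|P_{S^*}\xi\|\le z_s$, and

$$\|(P_{S\cup S^*}-P_{S^*})\xi\|\le z_t,\qquad\|(P_{S^*}-P_{S\cap S^*})\xi\|\le z_t$$

for every support $S$, where $t=|S\setminus S^*|$. Work on this event. Then $\|\beta^o-\beta^*\|_1\le z_s/\sqrt K\le\nu/8$, so $\|\beta^o\|\le\bar r$ and $\|r^o\|_\infty\le\nu/2$.

*Geometry.* Let $\beta\in\mathbb R^S$, $v=\beta-\beta^o$ and $u=Xv$. Define $d\in\mathbb R^{S^*}$ by $Xd=(P_{S^*}-P_{S\cap S^*})\xi$. The vector $\beta^o-\beta^*-d$ is supported on $S\cap S^*$. Hence $v+d=\tilde\beta-\beta^*$ for some $\tilde\beta\in\mathbb R^S$, and the definition of $\tau$ gives

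$$\|u\|\ge\sqrt{nt\tau}-z_t\ge\tfrac78\sqrt{nt\tau}\ge7z_t.\tag{A.7}$$

The definition of $\kappa_*$ applies to both $v+d$ and $d$. It gives $\sqrt{n\kappa}\,\|v\|\le\|u\|+2z_t\le\frac97\|u\|$, so

$$\|u\|_\infty\le\|v\|_1\le\|u\|/\sqrt K.\tag{A.8}$$

*Growth of the loss.* The Huber loss is convex, and it is quadratic within distance $\nu/2$ of each $r_i^o$. By (A.8),

$$\mathcal R(\beta)-\mathcal R(\beta^o)+\langle r^o,u\rangle\ge\tfrac12\sum_i\min\{u_i^2,\tfrac\nu2|u_i|\}\ge\tfrac12\|u\|\min\{\|u\|,\bar U\}.$$

Since $u$ lies in the span of $X_{S\cup S^*}$, we have $|\langle r^o,u\rangle|\le z_t\|u\|$. Together with (A.6) and (A.7), this gives

$$\mathcal R(\beta)-\mathcal R(\beta^o)\ge\tfrac14\|u\|\min\{\|u\|,\bar U\}.\tag{A.9}$$

*The rounds.* Suppose $a_l=\pi_l(S^*)$ for all $l<k$. By (A.7) and (A.9), the minimizer in round $k$ is $(S^*,\beta^o)$. Take a conflicting pair, and let $U$ be the larger of its two values of $\|u\|$. By (A.8), $\|\beta-\beta'\|_1\le2U/\sqrt K$.

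We claim that $U\ge U_k$. This is immediate if $\|\beta-\beta'\|_1\ge w_k$. Otherwise the two power sums differ, so one of the supports is not $S^*$. That support has $t\ge k$ by Lemma A.2, and the claim follows from (A.6) and (A.7).

The denominator in $g_k$ is thus at most $2U/\sqrt K$. By (A.9),

$$g_k\ge\frac{\sqrt K\,U_k}{48\nu}=\frac{4\log p}{\varepsilon_k}.$$

Round $k$ therefore errs with probability at most $2p^{-3}$. A union bound over the $s$ rounds completes the proof. ∎

**Lemma A.7.** *Under Assumptions 2 and 3 with order $s$, we have $\kappa_*\ge s\tau/(14\chi^2M^2)$.*

*Proof.* Assume $\tau>0$. Let $\beta\in\mathbb R^S$, $v=\beta-\beta^*$, $t=|S\setminus S^*|$ and $N=\|Xv\|^2/n$.

Suppose $t\le s/(4\chi)$. Split $v=v_1+v_2$, where $v_1$ holds the $s$ largest entries in absolute value. Then $\|v_2\|^2\le(t/s)\|v_1\|^2$, so

$$\sqrt N\ge\sqrt{\kappa_-}\|v_1\|-\sqrt{\kappa_+}\|v_2\|\ge\tfrac12\sqrt{\kappa_-}\|v_1\|.$$

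Hence $\|v\|^2\le5N/\kappa_-$.

Suppose instead $t>s/(4\chi)$. Then $N\ge s\tau/(4\chi)$ and $\sqrt{\kappa_-}\|v_S\|\le\sqrt N+\sqrt{\kappa_+}M$. Therefore

$$\|v\|^2\le\frac{2N}{\kappa_-}+3\chi M^2\le\Big(\frac2{\kappa_-}+\frac{12\chi^2M^2}{s\tau}\Big)N.$$

Swapping out the smallest coefficient of $\beta^*$ shows that $\tau\le\kappa_+M^2/s$. Thus $1/\kappa_-\le\chi M^2/(s\tau)$, and both cases give the claim. ∎

**Proof of Corollary 1.** The choice of $\kappa$ meets the first condition of Theorem 5 with equality. With $B=2b_y$, the second condition becomes $\tau\ge(C\sigma^2+4b_y^2/\varepsilon)\log p/n$. By Lemma A.7, $\kappa\le\kappa_*$ once $\tau\ge14C\chi^2M^2s\log p/(n\varepsilon)$. Both requirements hold for large $C'$. ∎

### A.7 Proof of Proposition 1

Inequality (3) is equivalent to $\vartheta\le g_k$, so the release has the correct law. To write (3) as a MIP, use two copies of (2). The condition $\pi_k(S)\ne\pi_k(S')$ becomes

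$$1\le\sum_j(j^k\bmod q)(z_j-z_j')-qn'\le q-1$$

for an integer $n'$. Since $\beta$ and $\beta'$ are bounded, the $p$ absolute values, the maximum and the disjunction defining a conflict have exact linear formulations with $O(p)$ binary variables. The objective is then convex, so each round uses two convex MIPs.

Finally, Newton's identities convert $a_1,\dots,a_s$ into a polynomial of degree $s$ over $\mathbb F_q$. Evaluating it on $[p]$ recovers the support. ∎
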